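# The Price of Functional Form in Triple Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple differences (DDD) removes group-by-time and eligibility-by-time shocks on the premise that they enter the outcome additively. I determine how much precision is lost when the shocks are instead unknown increasing transformations. The loss is measured by the length of the shortest confidence interval that is valid for all such transformations, evaluated when the additive model happens to be true. For almost every path of eligibility-by-time effects, the rate is set by the number $L$ of pre-treatment periods. If $L\le 2$, the length does not shrink with the sample size $n$. If $L\ge3$, it is $n^{-\gamma_L+o(1)}$, where $\gamma_L=(L-2)/(2L-2)$. When the map between the two groups' outcome scales has smoothness $\beta\in[1,2]$, the exponent becomes $\min\{1/2,\beta\gamma_L\}$ for quantile effects and $\min\{1/2,(2\beta-1)\gamma_L\}$ for trimmed average effects. Three pre-treatment periods and a curvature bound therefore give root-$n$ inference without additivity. The intervals have finite-sample coverage. The lower bounds apply to all procedures, including those that pool every cohort of a staggered panel.

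## 1. Motivation and Introduction

Triple differences (DDD) compares eligible with ineligible units, in groups that adopt a policy and groups that do not, before and after adoption. Researchers prefer it to difference-in-differences (DiD) because it tolerates both group-by-time and eligibility-by-time shocks (Olden and Møen, 2022). Recent work adapts the design to staggered adoption and covariates (Strezhnev, 2023; Ortiz-Villavicencio and Sant'Anna, 2025). Hsieh (2026) organizes it into stacks, each following four cells over an event window, and estimates each stack by a saturated regression.

A saturated regression does not restrict the cell means. Its causal interpretation still requires the two kinds of shock to add up on the scale in which the outcome is recorded. For DiD, this dependence on scale is well understood (Roth and Sant'Anna, 2023), and there is a remedy. Athey and Imbens (2006) replace the time effect by an unknown increasing transformation and retain root-$n$ inference with one pre-treatment period. Akbari and Kiyavash (2024) extend their approach to DDD by assuming that a nonlinear drift between eligible and ineligible units is the same function of the outcome in both groups. That assumption is not preserved when one group's outcomes are rescaled, so it again ties the groups to a common scale.

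This paper asks what DDD can deliver without such a tie. I let both kinds of shock be unknown increasing transformations and require confidence intervals to be valid throughout the resulting model. I then ask how short they can be when the data follow the usual additive specification. That length measures how much of the precision of a conventional DDD estimate is supplied by its functional form.

The main result, Theorem 5.1, gives the optimal rate. With one or two pre-treatment periods, the effect is not identified. With $L\ge3$ periods and no smoothness, the rate is $n^{-(L-2)/(2L-2)}$, which is $n^{-1/4}$ for three periods and $n^{-1/3}$ for four. Smoothness raises the exponent until it reaches $1/2$. With three periods, it does so at two derivatives for quantile effects and at $3/2$ derivatives for average effects.

The exponents have an arithmetic origin. In each pre-treatment period, the gap between eligible and ineligible units differs from its baseline value by some shift. A periodic distortion of the treated group's scale is invisible whenever all $L-1$ shifts are multiples of its period $b$. The data determine the shifts only to within $n^{-1/2}$. About $1/b$ periods of size $b$ or more divide the first shift, and each fits the other shifts with chance of order $(n^{-1/2}/b)^{L-2}$. The largest period that cannot be excluded is therefore of order $n^{-(L-2)/(2L-2)}$. Most of the work lies in proving that no other distortion does more harm.

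Two consequences matter for stacked designs. First, the early periods of the event window, ordinarily used as diagnostics, are what can replace the functional-form assumption. Second, further comparison cohorts cannot do this job. One stack that retains all of a cohort's pre-treatment periods attains the same rate as the whole panel.

The closest identification argument I know is that of D'Haultfœuille and Février (2015), who use irrational rotations in a triangular model with a discrete instrument; see also Torgovitsky (2015) and Ishihara (2020). Section 4 is in the same spirit, and my contribution is the sharp statistical theory of Section 5. Small denominators are classical in the study of commuting circle maps (Moser, 1990). Johnstone and Raimondo (2004) show that they govern a linear deconvolution problem with a known operator. Here the problem is nonlinear and the shifts are estimated, and uncertainty about the shifts produces the exponent. The length criterion follows Low (1997) and Armstrong and Kolesár (2018). The local tests in Section 5.3 are in the tradition of Dümbgen and Walther (2008).

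Section 2 states the model, Section 3 defines the estimands, Section 4 treats identification, and Section 5 treats inference. The appendices contain the proofs.

## 2. Setup and Assumptions

### 2.1. Notation

A stack consists of a treated group $g$ and a comparison group $c$. Unit $i$ has group $S_i\in\{g,c\}$ and eligibility $Q_i\in\{0,1\}$. There are $L\ge1$ pre-treatment periods. I label the last of them $0$ and the others $u=1,\dots,L-1$. The post-treatment period of interest is labeled $*$.

Let $Y_{i,t}(\infty)$ be the untreated outcome, with distribution function $F_{s,q,t}$ in cell $(s,q)$. Let $F^{\rm tr}$ be the distribution function of the treated outcome $Y_{i,*}(g)$ in cell $(g,1)$. For a function $v$, write $\Delta_xv(y)=v(y+x)-v(y)$.

### 2.2. Identification Assumptions

**Assumption 2.1** (Sampling). The data are independent random samples of $n$ units from each of the four cells. Each unit is observed in all $L+1$ periods.

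**Assumption 2.2** (No Anticipation or Spillover). The observed outcome is $Y_{i,t}(\infty)$, except in cell $(g,1)$ at $t=*$, where it is $Y_{i,*}(g)$. The function $F^{\rm tr}$ is continuous and strictly increasing.

**Assumption 2.3** (Monotone Three-Way Model). There are increasing bijections $f_{s,t}$ and $h_{q,t}$ of $\mathbb R$ such that
$$Y_{i,t}(\infty)=f_{S_i,t}\big(h_{Q_i,t}(U_{i,t})\big).$$
In cell $(s,q)$, the latent variable $U_{i,t}$ has a continuous, strictly increasing distribution function $G_{s,q}$ that does not depend on $t$.

The functions $f_{s,t}$, $h_{q,t}$ and $G_{s,q}$ play the roles of the three sets of fixed effects. Serial dependence is unrestricted. Like changes-in-changes, the model restricts distributions, so it neither implies nor follows from parallel changes-in-trends in means.

**Example 2.1** (Test scores). Two states give different examinations and revise them every year, so each $f_{s,t}$ is unknown. National trends affect the skills of eligible and ineligible students differently, through $h_{q,t}$. Nothing makes a point on one examination equal to a point on another. ◇

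Call $B=f_{g,0}\circ f_{c,0}^{-1}$ the *bridge*. It converts the comparison group's baseline scale into that of the treated group. Fix a known constant $M>1$.

**Assumption 2.4** (Overlap). $|B^{-1}(y)|\le M(1+|y|)$ for all $y$.

This prevents the center of the treated group from corresponding to an arbitrarily remote tail of the comparison group.

A *structure* specifies the transformations and the joint law of the latent variables and treated outcomes. Let $\mathcal M_0$ be the class of structures satisfying Assumptions 2.1–2.4. For $\beta\in[1,2]$, let $\mathcal M_\beta\subset\mathcal M_0$ require in addition that $B$ be continuously differentiable, with
$$1/M\le B'\le M,\qquad |B'(y)-B'(y')|\le M|y-y'|^{\beta-1}.$$
No smoothness is imposed on anything else.

### 2.3. The Additive Benchmark

**Definition 2.1** (Benchmark). An additive benchmark $P_0$ has, in cell $(s,q)$,
$$Y_{i,t}(\infty)=\mu_{s,q}+\delta_{s,t}+q\theta_t+\varepsilon_{i,t},\qquad Y_{i,*}(g)=Y_{i,*}(\infty)+\tau,$$
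with $\delta_{s,0}=\theta_0=0$. The vector $(\varepsilon_{i,t})_t$ has the same density in every cell, and the square root of this density has a square-integrable weak gradient. Its coordinates share a positive, continuously differentiable marginal density.

This is the three-way fixed-effects model. Stationary Gaussian errors with any nonsingular serial correlation qualify. The *shift* $\theta_t$ is the placebo DiD between eligible and ineligible units in the comparison group. Taking $f_{s,t}(x)=x+\delta_{s,t}$ and $h_{q,t}(x)=x+q\theta_t$ gives $B=\mathrm{id}$, so $P_0$ belongs to every class above.

## 3. Estimands, and What Does Additivity Impose?

The targets are the quantile effect on the treated and its trimmed average,
$$\mathrm{QTT}(p)=(F^{\rm tr})^{-1}(p)-F_{g,1,*}^{-1}(p),\qquad \overline{\mathrm{ATT}}=\frac1{p_1-p_0}\int_{p_0}^{p_1}\mathrm{QTT}(p)\,dp,$$
where $p\in(0,1)$ and $0<p_0<p_1<1$ are fixed. I trim because even a single mean admits no informative, uniformly valid interval without tail restrictions (Bahadur and Savage, 1956). At the benchmark, both targets equal $\tau$.

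Define
$$T_{s,q,t}=F_{s,q,t}^{-1}\circ F_{s,q,0},\qquad \Gamma_{s,t}=T_{s,0,t}^{-1}\circ T_{s,1,t},\qquad z_p=F_{g,1,0}^{-1}(p).$$
The *drift* $\Gamma_{s,t}$ is a nonlinear DiD within group $s$. Every drift other than $\Gamma_{g,*}$ is determined by the observed distributions.

**Lemma 3.1.** *Under Assumption 2.3,*
$$\Gamma_{g,t}\circ B=B\circ\Gamma_{c,t}\quad\text{for all }t,\tag{3.1}$$
*and the counterfactual quantile is*
$$F_{g,1,*}^{-1}(p)=T_{g,0,*}\circ B\circ\Gamma_{c,*}\circ B^{-1}(z_p).\tag{3.2}$$

At the benchmark, $\Gamma_{s,t}(y)=y+\theta_t$. An additive analysis treats $B$ as a translation, in which case it cancels from (3.2). Without additivity, $B$ must be learned from the pre-treatment equations in (3.1).

## 4. Identification

Write $v=B-\mathrm{id}$, and let $\mathcal M$ be any of the classes in Section 2.

**Proposition 4.1** (Invisible distortions). *An increasing bijection $B$ that satisfies the restrictions of $\mathcal M$ is the bridge of a structure observationally equivalent to $P_0$ if and only if $\Delta_{\theta_u}v=0$ for $u=1,\dots,L-1$. Every such structure has*
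$$\mathrm{QTT}(p)=\tau-(\Delta_{\theta_*}v)\big(B^{-1}(z_p)\big).\tag{4.1}$$

**Theorem 4.2** (Identification at the benchmark). *$\mathrm{QTT}(p)$ is point identified in $\mathcal M$ at $P_0$ if and only if $\theta_*$ lies in the closure of the set of integer combinations of $\theta_1,\dots,\theta_{L-1}$.*

If $L\le2$, this closure is discrete, and identification fails for almost every $\theta_*$. If $L\ge3$, the closure is the whole line for almost every vector of pre-treatment shifts.

**Example 4.1.** Let $L=3$, $\theta_1=0.2$, $\theta_2=0.3$ and $\theta_*=0.25$. Every distortion with period $0.1$ is invisible, and the identified set in $\mathcal M_0$ is $(\tau-0.05,\tau+0.05)$. If $\theta_2$ is perturbed to make $\theta_2/\theta_1$ irrational, the identified set collapses to $\{\tau\}$. A small enough perturbation cannot be detected in a given sample, so identification alone says little about precision. ◇

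## 5. Asymptotic Theory: Estimation and Inference

### 5.1. Optimal Length

Fix $\alpha\in(0,1/4)$. An interval is *honest* over $\mathcal M$ if it covers the target with probability at least $1-\alpha$ under every structure in $\mathcal M$. Let $r_n$ be the infimum of the numbers $r$ for which some honest interval has length at most $r$ with $P_0$-probability at least $1-\alpha$.

**Theorem 5.1** (The price of functional form). *For Lebesgue-almost every $(\theta_1,\dots,\theta_{L-1},\theta_*)$, the following hold for every benchmark with these shifts and every $\beta\in[1,2]$.*

*(i) If $L\le2$, then $r_n$ is bounded away from zero, for both targets and in every class.*

*(ii) If $L\ge3$, then in $\mathcal M_0$ both targets have*
$$r_n=n^{-\gamma_L+o(1)},\qquad \gamma_L=\frac{L-2}{2L-2}.$$

*(iii) If $L\ge3$, then in $\mathcal M_\beta$,*
$$r_n=\begin{cases}n^{-\min\{1/2,\ \beta\gamma_L\}+o(1)}&\text{for }\mathrm{QTT}(p),\\[2pt] n^{-\min\{1/2,\ (2\beta-1)\gamma_L\}+o(1)}&\text{for }\overline{\mathrm{ATT}}.\end{cases}$$
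*If $(2\beta-1)\gamma_L>1/2$, then $r_n\asymp n^{-1/2}$ for $\overline{\mathrm{ATT}}$.*

*The upper bounds are attained by intervals that do not depend on $P_0$.*

The table gives some of the exponents.

| $L$ | Monotonicity only | $\beta=5/4$, quantile | $\beta=5/4$, average | $\beta=2$, both |
|---|---|---|---|---|
| 1 or 2 | 0 | 0 | 0 | 0 |
| 3 | 1/4 | 5/16 | 3/8 | 1/2 |
| 4 | 1/3 | 5/12 | 1/2 | 1/2 |
| 5 | 3/8 | 15/32 | 1/2 | 1/2 |

**Remark 5.1** (Pre-trend tests). The lower bounds use analytic transformations whose slopes can be arbitrarily close to one. Whenever the exponent is below $1/2$, the data they generate are asymptotically indistinguishable from $P_0$. No placebo test detects them, and an interval of length $O(n^{-1/2})$ around the conventional estimate misses the effect with probability tending to one. If the errors have a finite mean, the lower bounds also hold for the untrimmed average effect. ◇

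### 5.2. Inference under Monotonicity

There are $m=4(L+1)$ observed distribution functions. For each of them, let $\widehat F$ be the empirical counterpart, put $\epsilon_\alpha=\sqrt{\log(2m/\alpha)/(2n)}$, and define the envelopes
$$F^\pm=\widehat F\pm\epsilon_\alpha,\qquad (F^{-1})^\pm(p)=\widehat F^{-1}(p\pm\epsilon_\alpha).$$
Here $\widehat F^{-1}$ equals $-\infty$ on $(-\infty,0]$ and $+\infty$ on $[1,\infty)$. The upper envelope of a composition is obtained by replacing every factor by its upper envelope, and likewise for the lower envelope.

A *word* $W$ is a finite sequence of pre-treatment drifts and their inverses. Let $W_s$ be its composition in group $s$. With $X_p=\{y:|y|\le M(1+\max|z_p^\pm|)\}$, set
$$\begin{aligned}\overline y(p)&=\inf\big\{T_{g,0,*}^+\circ W_g^+(z_p^+):\ W_c^-\ge\Gamma_{c,*}^+\text{ on }X_p\big\},\\ \underline y(p)&=\sup\big\{T_{g,0,*}^-\circ W_g^-(z_p^-):\ W_c^+\le\Gamma_{c,*}^-\text{ on }X_p\big\}.\end{aligned}$$
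The idea is to bracket the comparison group's post-treatment drift between sequences of its earlier drifts, and then replay those sequences in the treated group. The interval for $\mathrm{QTT}(p)$ is
$$\Big[\big((F^{\rm tr})^{-1}\big)^-(p)-\overline y(p),\ \ \big((F^{\rm tr})^{-1}\big)^+(p)-\underline y(p)\Big].\tag{5.1}$$
Averaging its endpoints over $[p_0,p_1]$ gives an interval for $\overline{\mathrm{ATT}}$.

**Proposition 5.2.** *These intervals are honest over $\mathcal M_0$ for every $n$. If $L\ge3$, then for almost every vector of pre-treatment shifts they attain the upper bound in Theorem 5.1(ii).*

Coverage is preserved if the search is restricted to any list of words, even one chosen from the data.

### 5.3. Inference under Smoothness

The faster rates use finer features of the empirical distributions. Say that a candidate $F$ *fits* $\widehat F$ if two sets of inequalities hold. First, for every integer $j\ge0$ and $\phi\in\{\cos,\sin\}$,
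$$\sup_y\Big|\int_{-\infty}^y\phi(jz)\,d(\widehat F-F)(z)\Big|\le\frac{4+\sqrt{2x_j}}{\sqrt n},\qquad x_j=\log\frac{8m(j+1)^2}{\alpha}.\tag{5.2}$$
Second, for every interval $I=(y,y']$ with endpoints in the grid $\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$,
$$|\widehat F(I)-F(I)|\le\sqrt{\frac{2F(I)x}{n}}+\frac xn,\qquad x=\log\frac{4m(2n^2+1)^2}{\alpha}.\tag{5.3}$$
Report the smallest closed interval that contains the target of every structure in $\mathcal M_\beta$ whose $m$ observed distributions all fit. If no structure fits, the model is rejected.

**Proposition 5.3.** *This interval is honest over $\mathcal M_\beta$ for every $n$. If $L\ge3$, then for almost every vector of pre-treatment shifts it attains the upper bounds in Theorem 5.1(iii).*

### 5.4. Aggregation Across Stacks

Consider a staggered panel with finitely many cohorts, a never-treated group and $n$ units per cell. Suppose Assumption 2.3 holds for all groups, and that each cohort's bridge to the never-treated group satisfies the restrictions of $\mathcal M$. Extend the benchmark to all groups and periods. Let the target be an average of cohort effects at a given event time, with fixed positive weights.

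**Corollary 5.4.** *For almost every path of eligibility-by-time effects, the rates in Theorem 5.1 hold for procedures that use the entire panel, with $L$ equal to the number of pre-treatment periods of the earliest cohort in the average. Adding up weighted stack-level intervals attains them.*

**Remark 5.2** (Scope). Coverage holds throughout each class, but the length results concern additive benchmarks. Their constants are not uniform in the shifts. For instance, if all pre-treatment shifts vanish and $\theta_*\ne0$, Theorem 4.2 rules out identification. The interval of Section 5.3 is an infinite-dimensional projection, and I do not give an efficient algorithm for it. ◇

## Appendix A. Proofs of Identification Results

*Proof of Lemma 3.1.* Since $F_{s,q,t}=G_{s,q}\circ h_{q,t}^{-1}\circ f_{s,t}^{-1}$,
$$\Gamma_{s,t}=f_{s,0}\circ\big(h_{0,0}\circ h_{0,t}^{-1}\circ h_{1,t}\circ h_{1,0}^{-1}\big)\circ f_{s,0}^{-1}.$$
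The middle factor does not depend on $s$, which gives (3.1). Equation (3.2) follows from $F_{g,1,*}^{-1}(p)=T_{g,0,*}\circ\Gamma_{g,*}(z_p)$. ∎

*Proof of Proposition 4.1.* For all $z$ and $x$,
$$B\big(B^{-1}(z)+x\big)=z+x+(\Delta_xv)\big(B^{-1}(z)\big).\tag{A.1}$$
A structure equivalent to $P_0$ has the same observed drifts as $P_0$. Hence (3.1) gives $\Delta_{\theta_u}v=0$, and (3.2) with (A.1) gives (4.1).

Conversely, suppose $\Delta_{\theta_u}v=0$ for all $u$. Keep the benchmark's comparison group, functions $h_{q,t}$ and treated outcomes. In group $g$, set
$$f_{g,t}(x)=B(x)+\delta_{g,t},\qquad U_{i,t}=B^{-1}(\mu_{g,q}+\varepsilon_{i,t}).$$
This structure has bridge $B$. By (A.1), its untreated outcomes equal those of the benchmark, unit by unit, whenever $q=0$ or $t\ne*$. ∎

**Lemma A.1.** *Fix $b_0>0$ and $\beta\in[1,2]$. There is $c>0$ with the following property. If $0<b\le b_0$ and all $\theta_u\in b\mathbb Z$, then $\mathcal M_\beta$ contains structures equivalent to $P_0$ that satisfy, respectively,*
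$$|\mathrm{QTT}(p)-\tau|\ge cb^{\beta}\,|\sin(\pi\theta_*/b)|,\qquad |\overline{\mathrm{ATT}}-\tau|\ge cb^{2\beta-1}\,|\sin(2\pi\theta_*/b)|.$$

*Proof.* Let $v(y)=a\sin(2\pi y/b)$ with $a=c_0b^\beta$, and let $B_x(y)=y+v(y-x)$. We have $|v'|\le2\pi c_0b^{\beta-1}$ and
$$|v'(y)-v'(y')|\le2\pi c_0b^{\beta-1}\min\{2,\,2\pi|y-y'|/b\}\le4\pi^2c_0|y-y'|^{\beta-1}.$$
For $c_0$ small, depending only on $M$ and $b_0$, every $B_x$ therefore satisfies the restrictions of $\mathcal M_\beta$.

By Proposition 4.1, $B_x$ gives an equivalent structure with $\mathrm{QTT}(p)=\tau-H(z_p-x)$, where $H=(\Delta_{\theta_*}v)\circ B_0^{-1}$ has period $b$. Since $\max|H|=2a|\sin(\pi\theta_*/b)|$, a suitable $x$ gives the first bound. Next, substituting $z=B_0(y)$,
$$\frac1b\int_0^bH(z)\,dz=\frac1b\int_0^b\Delta_{\theta_*}v(y)\,\big(1+v'(y)\big)\,dy=\frac{\pi a^2}{b}\sin(2\pi\theta_*/b).$$
This is the mean of $\tau-\overline{\mathrm{ATT}}$ over $x\in[0,b]$, whatever the trimming. Some $x$ therefore gives the second bound. ∎

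*Proof of Theorem 4.2.* The periods of the continuous function $v$ form a closed subgroup of $\mathbb R$. If $\theta_*$ lies in the stated closure, (4.1) thus gives $\mathrm{QTT}(p)=\tau$. Otherwise the closure is a proper closed subgroup, so there is $b>0$ with all $\theta_u\in b\mathbb Z$ and $\theta_*\notin b\mathbb Z$. Lemma A.1 then applies. ∎

## Appendix B. Proofs of Asymptotic Results

Write $\epsilon=n^{-1/2}$, $\Lambda=\sqrt{\log n}$ and $d=L-2$. When $d\ge1$, assume $\theta_1\ne0$, put $\vartheta_t=\theta_t/\theta_1$, and assume that $\vartheta=(\vartheta_2,\dots,\vartheta_{L-1})\in\mathbb R^d$ satisfies Lemma C.1. This excludes a null set of shifts. The symbol $\|x\|$ denotes distance to the nearest integer, maximized over coordinates when $x$ is a vector.

Bounds on functions hold uniformly on each fixed compact set, for large $n$. Constants may depend on that set, on $P_0,M,\alpha,\beta$, on the target, and on a small number $\kappa>0$. They never depend on $n$ or on a candidate structure.

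### B.1. Proof of Proposition 5.2

**Step 1. Coverage.** The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\sup|\widehat F-F|>x)\le2e^{-2nx^2}$ (Massart, 1990). With probability at least $1-\alpha$, all $m$ empirical distributions are therefore within $\epsilon_\alpha$ of the truth. On this event, every composition lies between its envelopes, by monotonicity.

The point $y=B^{-1}(z_p)$ belongs to $X_p$. If $W$ is admissible for $\overline y(p)$, then $\Gamma_{c,*}(y)\le W_c(y)$. Applying $B$ and (3.1) gives $\Gamma_{g,*}(z_p)\le W_g(z_p)$. Hence $F_{g,1,*}^{-1}(p)\le\overline y(p)$ for all $p$. The lower bound is symmetric.

**Step 2. Envelopes of long words.** Work on the same event under $P_0$, with $p$ in a compact subset of $(0,1)$. The error density is positive and continuous. So the envelopes of each observed drift, inverse drift, map $T_{g,0,*}$ and quantile are within $C\epsilon$ of the truth, and $X_p$ lies in a fixed compact set.

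Let $N=n^{\gamma_L/d+\kappa}$, so that $N\epsilon=n^{-\gamma_L+\kappa}\to0$. Take $k\in\mathbb Z^{L-1}$ with $\sum_u|k_u|\le N$ and $|\sum_uk_u\theta_u|\le|\theta_*|+1$. Form a word with $|k_u|$ copies of the $u$th drift, inverted if $k_u<0$.

Order the letters by taking a positive shift when the partial sum is nonpositive and a negative shift otherwise, for as long as both kinds remain. All partial sums are then bounded by $\max_u|\theta_u|+|\theta_*|+1$. By induction on the letters, the intermediate points stay in a fixed compact set. The envelopes of the word are thus within $C_1N\epsilon$ of translation by $\sum_uk_u\theta_u$.

**Step 3. Length.** By Lemma C.2, such a $k$ can be chosen with $\sum_uk_u\theta_u$ within $n^{-\gamma_L}\le N\epsilon$ of $\theta_*+(C_1+2)N\epsilon$. Then, on $X_p$,
$$W_c^-(y)\ge y+\theta_*+N\epsilon\ge\Gamma_{c,*}^+(y).$$
The word is admissible, and $\overline y(p)\le F_{g,1,*}^{-1}(p)+CN\epsilon$. The same argument bounds $\underline y(p)$ from below. The length is $O(n^{-\gamma_L+\kappa})$ for every small $\kappa>0$. ∎

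### B.2. Proof of Proposition 5.3

**Step 1. Coverage.** I use standard inequalities from Boucheron, Lugosi and Massart (2013). Let $Z$ be the left side of (5.2) at the true $F$. Symmetrization, followed by Doob's inequality along the ordered sample, gives $\mathbb EZ\le4/\sqrt n$. Changing one observation changes $Z$ by at most $2/n$. The bounded-differences inequality then shows that (5.2) fails with probability at most $e^{-x_j}$. By Bernstein's inequality, each inequality (5.3) fails with probability at most $2e^{-x}$.

The failure probabilities sum to at most $\alpha\pi^2/24+\alpha/2<\alpha$. So the true structure fits with probability at least $1-\alpha$. (The endpoints are extrema of a Borel function over a Borel subset of a Polish space, and hence universally measurable.)

From now on, suppose the data come from $P_0$ and that $P_0$ fits. Fix any other structure in $\mathcal M_\beta$ that fits. Mark its distributions, drifts and targets with tildes, and write its bridge as $B=\mathrm{id}+v$. The restrictions of $\mathcal M_\beta$ bound $v$ and $v'$ on compact sets.

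**Step 2. Linearizing the drifts.** Let $D=\widetilde F-F$ for any observed distribution. By (5.2),
$$\sup_y\Big|\int_{-\infty}^ye^{ijz}\,dD(z)\Big|\le C\epsilon\sqrt{\log(2+|j|)},\qquad j\in\mathbb Z.\tag{B.1}$$
In particular $|D|\le C\epsilon$.

Apply (5.3) to both $F$ and $\widetilde F$, and use $\widetilde F(I)\le F(I)+|D(I)|$. This gives $|D(I)|\le C(\epsilon\Lambda|I|^{1/2}+\epsilon^2\Lambda^2)$ for grid intervals. Each grid cell thus has mass $O(\epsilon^2\Lambda^2)$ under both distributions, and rounding endpoints to the grid yields
$$|D(y)-D(y')|\le C\epsilon\Lambda\,(|y-y'|+\epsilon)^{1/2}.\tag{B.2}$$

Any two benchmark distributions satisfy $F_1(y+x)=F_2(y)$ for some constant $x$. The solution $z$ of $\widetilde F_1(z)=\widetilde F_2(y)$ is $y+x+O(\epsilon)$. A Taylor expansion of $F_1$, together with (B.2), gives
$$\widetilde F_1^{-1}\circ\widetilde F_2(y)=y+x+\frac{D_2(y)-D_1(y+x)}{F_2'(y)}+O(\epsilon^{3/2}\Lambda).$$
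An observed drift is a composition of two such maps. Using (B.2) once more,
$$\widetilde\Gamma_{s,t}(y)=y+\theta_t+\ell_{s,t}(y)+O(\epsilon^{3/2}\Lambda),\tag{B.3}$$
where $\ell_{s,t}$ is a sum of four terms $a(y)D(y+x)$ with fixed $a\in C^1$ and fixed $x$. Each such function $\ell$ is $O(\epsilon)$ and satisfies (B.2). Moreover, for any fixed compactly supported $\chi\in C^1$ and all real $|\xi|\ge c>0$,
$$\Big|\int\chi(y)\ell(y)e^{i\xi y}\,dy\Big|\le\frac{C\epsilon\sqrt{\log(2+|\xi|)}}{|\xi|}.\tag{B.4}$$
To see this, integrate by parts once. The term containing $(\chi a)'D$ is $O(\epsilon/|\xi|)$. In the term containing $dD$, write $e^{i\xi y}=e^{i(\xi-j)y}e^{ijy}$ with $j=\lfloor\xi\rfloor$. The factor $\chi(y)a(y)e^{i(\xi-j)y}$ has variation bounded uniformly in $\xi$, so (B.1) applies. The bound (B.4) is also uniform over bounded translations of $\ell$.

**Step 3. An equation for the distortion.** Substituting (B.3) into (3.1) gives
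$$\Delta_{\theta_u}v(y)=\ell_{g,u}\big(y+v(y)\big)-\ell_{c,u}(y)+O\big(\epsilon\sup|v'|+\epsilon^{3/2}\Lambda\big),\tag{B.5}$$
where the supremum is over a slightly larger compact set. In particular $\Delta_{\theta_1}v=O(\epsilon)$. Define
$$V=\epsilon+\sup_{|y|\le|\theta_1|}|v(y)-v(0)|.$$
Then $V\le C$, and $|v-v(0)|\le CV$ on every fixed compact set. For $x>0$, the Hölder condition gives $|v'(y)|\le|\Delta_xv(y)|/x+Mx^{\beta-1}$. Taking $x=V^{1/\beta}$,
$$|v'|\le CV^{1-1/\beta}.\tag{B.6}$$
By (B.2), replacing $v(y)$ by $v(0)$ inside $\ell_{g,u}$ costs $O(\epsilon\Lambda V^{1/2})$. Since $\beta\le2$ and $\epsilon\le V\le C$, equation (B.5) becomes
$$\Delta_{\theta_u}v=\ell_u+O(E),\qquad \ell_u=\ell_{g,u}(\cdot+v(0))-\ell_{c,u},\qquad E=\epsilon\Lambda V^{1-1/\beta}.\tag{B.7}$$
Each $\ell_u$ satisfies (B.4).

**Step 4. Passing to the circle.** Measure the arguments of $v$ and $\ell_u$ in units of $\theta_1$, so that the shifts become $1,\vartheta_2,\dots,\vartheta_{L-1}$. Write $\mathrm{Per}[\psi]=\sum_{k\in\mathbb Z}\psi(\cdot+k)$. Fix a smooth, compactly supported $\chi$ with $\mathrm{Per}[\chi]=1$, and put
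$$w=\mathrm{Per}\big[\chi\cdot(v-v(0))\big].$$
This function has period one and bounded $\beta$-Hölder norm. Since $\Delta_1v=O(\epsilon)$, we have $w=v-v(0)+O(\epsilon)$ on compact sets.

Let $\chi_u=\sum_{k\ge1}(\Delta_{\vartheta_u}\chi)(\cdot-k)$. Then $\Delta_1\chi_u=\Delta_{\vartheta_u}\chi$. Also $\chi_u$ has compact support, because $\mathrm{Per}[\Delta_{\vartheta_u}\chi]=0$. Summation by parts gives
$$\Delta_{\vartheta_u}w=\mathrm{Per}\big[\chi(\cdot+\vartheta_u)\,\Delta_{\vartheta_u}v-\chi_u(\cdot+1)\,\Delta_1v\big].$$
Insert (B.7). The Fourier coefficients of $\mathrm{Per}[\psi]$ are values of the Fourier transform of $\psi$. So by (B.4), $w$ satisfies the hypotheses of Lemma C.3, with remainder $O(E)$.

**Step 5. Bounding the distortion.** We have $V\le C\epsilon+2\sup|w-\widehat w(0)|$. By (C.2), for every integer $J\ge2$,
$$V\le C\big(J^{-\beta}+J^{1/d+2\kappa}\,\epsilon\Lambda V^{1-1/\beta}+\epsilon J^{2\kappa}\big).$$
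Choose $J$ of order $V^{-1/\beta}$, with a constant large enough that the first term contributes at most $V/2$. One of the other two terms must then be at least $V/4$. Hence
$$V^{(1+1/d+2\kappa)/\beta}\le C\epsilon\Lambda\qquad\text{or}\qquad V^{1+2\kappa/\beta}\le C\epsilon.$$
Since $\kappa$ is arbitrary and $\gamma_L=d/(2d+2)$,
$$V\le n^{-\min\{1/2,\ \beta\gamma_L\}+o(1)}.\tag{B.8}$$

**Step 6. The two targets.** Return to the original units, with $z_p$ denoting the benchmark quantile. The observed quantiles and maps of the two structures differ by $O(\epsilon)$, and $B$ and $B^{-1}$ are Lipschitz. Hence (3.2) and (A.1) give
$$\widetilde{\mathrm{QTT}}(p)=\tau-(\Delta_{\theta_*}v)\big(B^{-1}(z_p)\big)+O(\epsilon),$$
uniformly on compact subsets of $(0,1)$. The error is $O(V)$. This proves the claim for quantiles, and for the average when $\beta=1$.

Now let $\beta>1$. Let $\omega$ be the density of $z_p$ when $p$ is uniform on $[p_0,p_1]$. It has compact support and bounded variation. Up to sign and $O(\epsilon)$, the error in the average is
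$$\int\Delta_{\theta_*}v(y)\,\omega\big(y+v(y)\big)\big(1+v'(y)\big)\,dy=\int\Delta_{\theta_*}v(y)\,\omega\big(y+v(0)\big)\,dy+O(V^{2-1/\beta}).$$
Here I used (B.6), together with $\int|\omega(y+v(y))-\omega(y+v(0))|\,dy\le CV$, which follows from bounded variation.

Replacing $v$ by $w$ in the last integral, in the units of Step 4, costs $O(\epsilon)$. The difference $\Delta_{\vartheta_*}w$ has mean zero, and the Fourier transform of $\omega$ is $O(1/|\xi|)$. By Parseval's identity, the resulting integral is at most $C\sum_{j\ne0}|\widehat w(j)|/|j|$ in absolute value.

By (C.3) with $J=n$, this sum is $O(\epsilon+En^\kappa)$. Since $\beta>1$, (B.8) shows that $En^\kappa=o(\epsilon)$ for small $\kappa$. The total error is thus $O(\epsilon+V^{2-1/\beta})$, where
$$V^{2-1/\beta}\le n^{-\min\{1-1/(2\beta),\ (2\beta-1)\gamma_L\}+o(1)}.$$
As $1-1/(2\beta)>1/2$, this is the stated rate. The error is $O(n^{-1/2})$ when $(2\beta-1)\gamma_L>1/2$. ∎

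### B.3. Proof of Theorem 5.1

Propositions 5.2 and 5.3 give the upper bounds. Since $\mathcal M_1\subset\mathcal M_0$, it suffices to prove the lower bounds in $\mathcal M_\beta$.

**Step 1. Two-point bound.** Suppose a structure in $\mathcal M_\beta$ has target $\tau'$ and generates samples within total variation $1/4$ of $P_0$. Consider an honest interval whose length is at most $r$ with $P_0$-probability at least $1-\alpha$. With $P_0$-probability at least $1-3\alpha-1/4>0$, it has length at most $r$ and contains both $\tau$ and $\tau'$. Hence $r_n\ge|\tau'-\tau|$.

Shifting the error vector by $x$ changes the square root of its density by at most $C|x|$ in $L^2$. Changing the benchmark's parameters by $x$ therefore changes the law of the sample by at most $C\sqrt n|x|$ in total variation. Varying $\tau$ gives $r_n\ge cn^{-1/2}$.

**Step 2. The case $L\le2$.** Apply Lemma A.1 with $b=|\theta_1|$ if $L=2$, and with $b=1$ if $L=1$. Both sines are nonzero for almost every $\theta_*$. This proves (i).

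**Step 3. A nearby lattice.** Let $d\ge1$. Dirichlet's theorem (Cassels, 1957) states that for every $J>1$ there is an integer $1\le j\le J$ with $\|j\vartheta\|\le J^{-1/d}$. Let $j_l$ be the smallest such integer for $J=2^l$. Lemma C.1(a) implies $j_l=2^{l(1-o(1))}$. With $b_l=|\theta_1|/j_l$, it follows that
$$\max_u\operatorname{dist}(\theta_u,b_l\mathbb Z)\le2^{-l(1+1/d-o(1))}.$$
For fixed pre-treatment shifts, the set of $\theta_*\in[0,|\theta_1|]$ with $|\sin(2\pi\theta_*/b_l)|<l^{-2}$ has measure $O(l^{-2})$. By periodicity, the Borel–Cantelli lemma and Fubini's theorem, almost every vector of shifts has $|\sin(2\pi\theta_*/b_l)|\ge l^{-2}$ for all large $l$.

**Step 4. The alternatives.** Choose $l$ with $2^l\asymp n^{\gamma_L+\kappa}$, and round each $\theta_u$ to $b_l\mathbb Z$. Since $\gamma_L(1+1/d)=1/2$, the shifts move by $o(n^{-1/2})$. The rounded benchmark is therefore within total variation $o(1)$ of $P_0$.

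Apply Lemma A.1 to the rounded benchmark, and use $|\sin x|\ge|\sin2x|/2$. Step 1 gives
$$r_n\ge c\,b_l^{\beta}\,l^{-2}\ \text{ for }\mathrm{QTT}(p),\qquad r_n\ge c\,b_l^{2\beta-1}\,l^{-2}\ \text{ for }\overline{\mathrm{ATT}}.$$
Finally, $b_l\ge cn^{-\gamma_L-\kappa}$, $l\asymp\log n$, and $\kappa>0$ is arbitrary. Combined with $r_n\ge cn^{-1/2}$, these bounds prove (ii) and (iii). ∎

### B.4. Proof of Corollary 5.4

For the upper bound, build each stack from the never-treated group and all of the cohort's pre-treatment periods, and divide $\alpha$ among the stacks. Each stack's vector of shifts is a surjective linear function of the path of eligibility-by-time effects, so only a null set of paths is excluded. The exponents are nondecreasing in $L$.

For the lower bound, round the pre-treatment shifts of the earliest cohort in the average as in Section B.3, making the same change in every group. This alters the law of the panel by $o(1)$ in total variation and changes no effect or bridge. Then apply the construction of Proposition 4.1 to that cohort alone, in all periods. Its ineligible outcomes, pre-treatment outcomes and treated outcomes are unchanged, as are all other groups. The target moves by that cohort's weight times the amount in Lemma A.1. The bound $cn^{-1/2}$ follows by varying $\tau$. ∎

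## Appendix C. Auxiliary Results

**Lemma C.1.** *Almost every $\vartheta\in\mathbb R^d$ satisfies the following for every $\kappa>0$.*

*(a) There is $c>0$ such that $\|j\vartheta\|\ge cj^{-1/d-\kappa}$ for all $j\ge1$.*

*(b) For each coordinate $u$, $\sum_{j\ge1}j^{-1-\kappa}\|j\vartheta_u\|^{-1}<\infty$.*

*Proof.* It suffices to treat rational $\kappa$ and $\vartheta\in[0,1]^d$ with irrational coordinates. The set where $\|j\vartheta\|<j^{-1/d-\kappa}$ has measure at most $2^dj^{-1-\kappa d}$, so (a) follows from Borel–Cantelli.

For (b), choose $s<1$ with $s(1+\kappa)>1$. The sum of the $s$th powers of the terms has a finite integral in $\vartheta_u$, so it is finite almost everywhere. A nonnegative sequence with summable $s$th powers is summable. ∎

The next two lemmas use an averaging operator on functions of period one, whose Fourier coefficients I denote by hats. Fix $\kappa\in(0,1)$ and an integer $J\ge2$. Put $N=\lceil J^{1/d+2\kappa}\rceil$ and $r=\lceil4/\kappa\rceil$, and define
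$$A_u\psi(y)=\frac1N\sum_{k=0}^{N-1}\psi(y+k\vartheta_u),\qquad A=\prod_uA_u^r.$$
The Fourier multiplier of $A_u$ has modulus at most $\min\{1,(2N\|j\vartheta_u\|)^{-1}\}$. By Lemma C.1(a), the multiplier of $A$ satisfies
$$|\widehat A(j)|\le CJ^{-4}\qquad\text{for }1\le|j|\le2J.\tag{C.1}$$

**Lemma C.2.** *Fix a bounded interval and $\kappa'>0$. For all small $\eta>0$, every point of the interval is within $\eta$ of some $\sum_uk_u\theta_u$ with $k\in\mathbb Z^{L-1}$ and $\sum_u|k_u|\le\eta^{-1/d-\kappa'}$.*

*Proof.* Rescale so that $\theta_1=1$. Let $\psi\ge0$ be a smooth periodic bump with mean one, supported within $\eta$ of the integers, such that $|\widehat\psi(j)|\le\min\{1,C_s(\eta|j|)^{-s}\}$ for every $s$. Take $J=\lceil\eta^{-1-\kappa}\rceil$. By (C.1),
$$\sup|A\psi-1|\le CJ^{-3}+C_sJ\eta^{\kappa s},$$
which tends to zero for large $s$. So $A\psi>0$ everywhere. Every real number is therefore within $\eta$, modulo one, of some $\sum_{u\ge2}k_u\vartheta_u$ with $0\le k_u\le rN$. For points in a bounded interval, the remaining integer $k_1$ is $O(N)$. Taking $\kappa$ small relative to $\kappa'$ completes the proof. ∎

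**Lemma C.3** (Small denominators). *Let $w\in C^1$ have period one, with $|w|$, $|w'|$ and the $(\beta-1)$-Hölder constant of $w'$ bounded by $C_0$. Suppose that $\Delta_{\vartheta_u}w=\lambda_u+R_u$ for each coordinate $u$, where $\sup|R_u|\le E$ and*
$$|\widehat\lambda_u(j)|\le C_0\,\epsilon\sqrt{\log(2+|j|)}\,/\,|j|\qquad(j\ne0).$$
*Then, for every $\kappa\in(0,1)$ and every integer $J\ge2$,*
$$\sup|w-\widehat w(0)|\le C\big(J^{-\beta}+J^{1/d+2\kappa}E+\epsilon J^{2\kappa}\big),\tag{C.2}$$
$$\sum_{j\ne0}\frac{|\widehat w(j)|}{|j|}\le C\big(\epsilon+EJ^\kappa+J^{-1}\big).\tag{C.3}$$
*The constant $C$ depends only on $C_0,\beta,\kappa$ and $\vartheta$.*

*Proof.* The function $\Delta_{\vartheta_u}w$ has mean zero. We may therefore subtract the means of $\lambda_u$ and $R_u$, at the cost of doubling $E$. This step prevents the sampling error in the shifts from being multiplied by $N$.

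Let $K$ be the de la Vallée Poussin mean of order $J$. It has norm at most $3$ on bounded functions, and its multiplier lies in $[0,1]$, equals one for $|j|\le J$, and vanishes for $|j|>2J$. By Jackson's theorem, $\sup|w-Kw|\le CJ^{-\beta}$ (Zygmund, 2002, Chapter III). By (C.1), $\sup|AKw-\widehat w(0)|\le CJ^{-3}$. It remains to bound $(I-A)Kw$.

We have $I-A_u=-S_u\Delta_{\vartheta_u}$, where
$$S_u\psi(y)=\frac1N\sum_{k=0}^{N-1}\sum_{l=0}^{k-1}\psi(y+l\vartheta_u).$$
The operator $S_u$ has norm at most $N$. For $j\ne0$, its multiplier has modulus at most $2/|e^{2\pi ij\vartheta_u}-1|\le1/(2\|j\vartheta_u\|)$.

Telescoping the product that defines $A$ writes $(I-A)Kw$ as a sum of $rd$ terms $-A'S_uK(\lambda_u+R_u)$, where each $A'$ is an average of translations. The part containing $R_u$ is at most $CNE$. By Lemma C.1(b), the part containing $\lambda_u$ is at most
$$C\epsilon\sum_{j=1}^{2J}\frac{\sqrt{\log(2+j)}}{j\,\|j\vartheta_u\|}\le C\epsilon J^{2\kappa}.$$
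This proves (C.2).

For (C.3), fix one coordinate $u$. For $1\le|j|\le J$, use
$$|\widehat w(j)|\le\frac{|\widehat\lambda_u(j)|+2E}{4\|j\vartheta_u\|}.$$
By Lemma C.1(b), these frequencies contribute at most $C(\epsilon+EJ^\kappa)$. For $|j|>J$, the bound $|\widehat w(j)|\le C/|j|$ gives a contribution of at most $C/J$. ∎
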